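\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A note on the longest stationary correlation time of extended-context kinetic Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An autoregressive model sees only its last $K$ tokens, but its output can stay correlated for much longer. We ask how much longer for the extended-context disordered kinetic Ising model of Zavatone-Veth and Pehlevan, working with the stationary solutions of its dynamical mean-field theory. We prove that, at any positive temperature and for any covariance of the couplings across lags, every such solution decays exponentially, with a correlation time at most of order $K^{5/3}(\log K)^{-1/3}$. This is sharp, logarithm included. At each fixed temperature and for large $K$, it is attained by a stationary solution for a tuned sum of an exponential and an alternating covariance. For covariances with non-negative entries, the sharp order is $K^{3/2}$.
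\end{abstract}

\maketitle

\section{Introduction}

Zavatone-Veth and Pehlevan \cite{zvp} proposed disordered kinetic spin models with context length $K$ as solvable sources of sequences with tunable correlations. These extend the asymmetric kinetic Sherrington-Kirkpatrick model \cite{cs,aguilera}, and come in Ising, Gaussian, and spherical versions. For the last two, the stationary dynamical mean-field theory (DMFT) reduces to a linear equation, and $K=2$ already gives arbitrarily long correlation times. For the Ising version, the only one with discrete tokens, the DMFT is nonlinear and was solved numerically.

How far beyond its context window can the Ising model sustain correlations, if we may design its weight correlations and choose its temperature? In this note, we answer this question up to a constant factor for stationary solutions of the DMFT. No tuning makes the correlation time diverge at fixed $K$, and the best tuning gives $K^{5/3}(\log K)^{-1/3}$.

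The closest earlier results concern random networks of rate neurons. Their correlation time diverges at the onset of chaos \cite{scs}, and noise removes the divergence \cite{sgh}. Muscinelli \textit{et al.}~\cite{mgs} allowed general linear single-unit filters and showed, by semi-analytical iteration of the DMFT, that recurrence sharpens the resonances of the filter. We determine how much sharpening is possible for binary units, over all filters of a given length. The obstruction is that a binary sequence must leak power into all frequencies. A qualitative form of this principle is known: a finitely valued stationary process with a spectral gap is periodic \cite{bsw}. We know of no previous bound on the correlation time of the model of Ref.~\cite{zvp} for general weight correlations, or proof that it is always finite.

\section{The model and its stationary states}

The state is $\mathbf{s}_t\in\{-1,+1\}^N$. Given the past, the spins are independent with means $\tanh(h_{t,j})$, where $\mathbf{h}_t=-\beta\sum_{k=1}^K\mathbf{J}_k\mathbf{s}_{t-k}$. The couplings are centered and jointly Gaussian, with $\mathbb{E}[(J_k)_{ij}(J_{k'})_{i'j'}]=\delta_{ii'}\delta_{jj'}\Gamma_{k,k'}/N$. Throughout, $K\geq2$, $0<\beta<\infty$, and $\Gamma$ is a non-zero positive-semidefinite matrix.

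We start from the $N\to\infty$ DMFT of Ref.~\cite{zvp}. A \emph{stationary solution} is a real positive-semidefinite sequence $(c_\tau)_{\tau\in\mathbb{Z}}$ with $c_0=1$ and
\begin{align}\label{dmft}
c_\tau=\mathbb{E}[\tanh(h_0)\tanh(h_\tau)]\quad(\tau\neq0),\qquad
\Sigma_\tau=\beta^2\sum_{k,k'=1}^K\Gamma_{k,k'}c_{\tau-k+k'},
\end{align}
where $h$ is a centered stationary Gaussian sequence with covariance $\Sigma$. Such solutions always exist (Appendix~\ref{app:tuning}). We assume nothing about their decay, and define the correlation time $\xi\in[0,\infty]$ by
\begin{align}
\xi^{-1}=-\limsup_{\tau\to\infty}\tau^{-1}\log|c_\tau| .
\end{align}
The letters $b$ and $C$ denote positive absolute constants, which may change from line to line. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide such constants.

\section{The DMFT in frequency space}

We write $\int$ for integration over the circle against $d\theta/2\pi$, and identify densities with measures. A measure $X$ has Fourier coefficients $X_\tau=\int e^{i\tau\theta}X$. A power series $G$ acts on measures through convolution powers, so that $G(X)_\tau=G(X_\tau)$.

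Let $v=\Sigma_0$. This is positive, since $v=0$ would give $c_\tau=\delta_{\tau,0}$ and hence $v=\beta^2\operatorname{tr}\Gamma$. Put $\rho_\tau=\Sigma_\tau/v$, and let $S$ and $\nu$ be the probability measures with coefficients $c_\tau$ and $\rho_\tau$. Then $v\nu=\beta^2\gamma S$, where
\begin{align}
\gamma(\theta)=\sum_{k,k'=1}^K\Gamma_{k,k'}e^{-i(k-k')\theta}\geq0 .
\end{align}

For $\tau\ne0$, \eqref{dmft} has the form $c_\tau=F_v(\rho_\tau)$. At zero temperature $F_v$ becomes the arcsine law
\begin{align}
F(x)=\frac2\pi\arcsin x=\sum_{n\ \mathrm{odd}}a_nx^n,\qquad a_n\asymp n^{-3/2}.
\end{align}
The logistic distribution is a scale mixture of centered Gaussians \cite{am}. Hence $\tanh h=\mathbb{E}\sgn(h+U\zeta)$ for a standard Gaussian $\zeta$ and an independent $U>0$. With $\kappa=(1+U^2/v)^{-1/2}$, the arcsine law gives $F_v(x)=\sum p_nx^n$, where $p_n=a_n(\mathbb{E}\kappa^n)^2$. Here and below, such sums run over odd $n$. The ratio $p_n/a_n$ is therefore at most one and non-increasing in $n$, and
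\begin{align}\label{coeffs}
p_\infty:=1-F_v(1)=\sum_n(a_n-p_n)=\mathbb{E}\sech^2h_0>0,\qquad p_1=vp_\infty^2,\qquad p_3\gtrsim p_1^3 .
\end{align}
The last two facts follow from Gaussian integration by parts and Jensen's inequality.

As in Refs.~\cite{bussgang,clark}, we separate the linear response from a residual. Define
\begin{align}
G(x)=\sum_{n\geq3}p_nx^n,\qquad R=p_\infty+G(\nu),\qquad g=\beta^2p_\infty^2\gamma .
\end{align}
We call $R$ the residual spectrum and $g$ the loop gain. The DMFT reads $(1-g)S=R$. As $R\geq p_\infty$, we have $g<1$ almost everywhere, and $1/(1-g)$ is integrable. Since $g$ is smooth, this forces $g<1$ everywhere. Thus
\begin{align}\label{spectral}
S=\frac{R}{1-g},\qquad p_1\nu=gS=HR,\qquad H=\frac{g}{1-g}.
\end{align}
We will often use $|c_\tau|\leq|\rho_\tau|$, $|R_\tau|\leq|\rho_\tau|^3$, and $R_0=1-p_1\geq1-2/\pi$.

The distance from resonance is measured by the gap $\delta$ and the associated linewidth $w$:
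\begin{align}
\delta=1-\max g,\qquad w=\sqrt\delta/K .
\end{align}
Both depend on the solution. We prove the following in Appendices~\ref{app:decay} and \ref{app:gap}.

\begin{proposition}\label{prop:decay}
With $T=Cw^{-1}\log(2/w)$, every stationary solution satisfies $|\rho_\tau|\leq\frac12e^{-bw(|\tau|-T)}$ for $|\tau|\geq T$. In particular, $\sum_\tau|\rho_\tau|\lesssim T$.
\end{proposition}

\begin{proposition}\label{prop:gap}
Every stationary solution has $\delta\gtrsim K^{-4/3}(\log K)^{2/3}$. If all entries of $\Gamma$ are non-negative, then $\rho_\tau\geq0$ for all $\tau$, and $\delta\gtrsim K^{-1}$.
\end{proposition}

\section{The longest correlation time}

Suppose that $1/w\lesssim\ell\lesssim K^2$. Proposition~\ref{prop:decay} then gives $|c_\tau|\leq e^{-b|\tau|/\ell}$ for $|\tau|\geq C\ell\log K$. After decreasing $b$, we get $|c_\tau|\leq Ke^{-b|\tau|/\ell}$ at all lags. With Proposition~\ref{prop:gap}, this proves part (a) of both theorems below. Parts (b) are proved in Appendix~\ref{app:construct}. They use Toeplitz matrices with unit diagonal, the normalization of Ref.~\cite{zvp}.

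\subsection{Warm-up: non-negative weight correlations}

\begin{theorem}\label{thm:pos}
(a) If all entries of $\Gamma$ are non-negative, every stationary solution satisfies $|c_\tau|\leq K\exp(-b|\tau|/K^{3/2})$ for all $\tau$.

(b) For all $K\geq C$ and $\beta\geq K^{-1/3}$, there is an $r\in(0,1)$ such that $\Gamma_{k,k'}=(1-r)\delta_{k,k'}+r$ has a stationary solution with $\xi\asymp K^{3/2}$.
\end{theorem}

Replacing $\Gamma_{k,k'}$ by $(-1)^{k+k'}\Gamma_{k,k'}$ replaces $c_\tau$ by $(-1)^\tau c_\tau$. Part (a) therefore covers all the weight correlations simulated in Ref.~\cite{zvp}.

\subsection{General weight correlations}

Our main result is that mixing the two sign patterns does better, and that a simple mixture is optimal up to a constant. Let
\begin{align}
\Xi_K=\frac{K^{5/3}}{(\log K)^{1/3}} .
\end{align}

\begin{theorem}\label{thm:main}
(a) For all $K$, $\beta$, and $\Gamma$, every stationary solution satisfies
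\begin{align}
|c_\tau|\leq K\exp(-b|\tau|/\Xi_K)\qquad\text{for all }\tau .
\end{align}

(b) For all $K\geq C$ and $\beta\geq K^{-1/3}$, there is an $r\in(0,1)$ such that
\begin{align}\label{optimal}
\Gamma_{k,k'}=(1-r)e^{-|k-k'|/L}+r(-1)^{k-k'},\qquad L=\frac{K^{1/3}}{(\log K)^{2/3}},
\end{align}
has a stationary solution with $\xi\asymp\Xi_K$. For this solution, the lags $|\tau|\geq b\,\Xi_K$ carry at least half of $\sum_\tau c_\tau^2$.
\end{theorem}

Part (a) limits any attempt to reverse-engineer $\Gamma$ from a target autocorrelation. No finite context gives a stationary solution with power-law decay, a plateau, or an undamped oscillation. A correlation time $\xi\geq2$ requires $K\gtrsim\xi^{3/5}(\log\xi)^{1/5}$, however low the temperature.

\subsection{Where does the exponent come from?}

The proofs follow a simple heuristic picture. A peak of $g$ produces a spectral line of width $w$. If the residual spectrum there has height $f$, the line has mass $m\approx fw/\delta$. The cubic term of $G$ feeds the line back into itself, which requires $m^2\lesssim\delta$. Hence $f\lesssim K\delta$, and for $f$ of order one we obtain $\xi\approx1/w\lesssim K^{3/2}$.

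To lower $f$, the spins must flip rarely. The first term of \eqref{optimal} makes them flip about once in $L$ steps, so that $f\approx1/L$ at frequency $\pi$. The second term places the line at that frequency. But the slope of the arcsine law at lag $\tau\lesssim L$ is now about $L/\tau$. Summed over lags, this adds a feedback of strength $wL\log L$, which must also stay below $\delta$. The two constraints
\begin{align}
1/L\lesssim K\delta,\qquad L\log L\lesssim K\sqrt\delta
\end{align}
give $K^2\delta^{3/2}\gtrsim\log L$, and balance at $1/w\approx\Xi_K$.

\section{Conclusions}

We have found the largest correlation time that a stationary solution of the Ising DMFT can have at a given context length. It exceeds the context by a factor of $K^{2/3}(\log K)^{-1/3}$, or by $K^{1/2}$ when the weight correlations are non-negative. We have not shown that stationary solutions are unique, or that the extremal ones are reached from a given prompt. Non-stationary solutions and finite-$N$ effects are also outside the scope of our theorems.

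\appendix

\section{Decay of correlations}\label{app:decay}

This appendix proves Proposition~\ref{prop:decay}.

\subsection{Three tools}

The first tool is a form of the Schur test.

\begin{lemma}\label{lem:schur}
Let $W$ be a finite even positive measure and let $\psi\geq0$ be integrable. Suppose that $\psi>0$ and $\psi\geq H\,(W*\psi)$ almost everywhere on a set $E$. Then every bounded real $\varphi$ vanishing off $E$ satisfies
\begin{align}
\sum_\tau W_\tau|\varphi_\tau|^2\leq\int\varphi^2/H .
\end{align}
\end{lemma}
\begin{proof}
The left side is $\int\varphi\,(W*\varphi)$. For $\theta,\theta'\in E$, use
\[
2\varphi(\theta)\varphi(\theta')\leq\varphi(\theta)^2\frac{\psi(\theta')}{\psi(\theta)}+\varphi(\theta')^2\frac{\psi(\theta)}{\psi(\theta')} .
\]
As $W$ is even, the left side is at most $\int_E\varphi^2(W*\psi)/\psi$.
\end{proof}

The second tool bounds the residual spectrum from below.

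\begin{lemma}\label{lem:floor}
If $\sum_{\tau\neq0}|\rho_\tau|^{j}\leq1/2$ for some $j\geq3$, then $R\gtrsim j^{-1/2}$.
\end{lemma}
\begin{proof}
For $n\geq j$ we have $\nu^{*n}\geq1/2$. By \eqref{coeffs}, $2R\geq p_\infty+\sum_{n\geq j}p_n\geq\sum_{n\geq j}a_n$.
\end{proof}

The third tool is the angle $d_\tau=\arccos|\rho_\tau|$ between the lines spanned by $h_0$ and $h_\tau$. It satisfies $d_{\tau+\tau'}\leq d_\tau+d_{\tau'}$ and $|\rho_\tau|\leq e^{-d_\tau^2/2}$. Suppose that $|\rho_\tau|\leq1/2$ for all $|\tau|\geq t$, where $t\geq1$. Then $\lceil t/|\tau|\rceil d_\tau\geq\pi/3$ for $\tau\neq0$, and so
\begin{align}\label{angle}
d_\tau\geq\frac{|\tau|}{2t}\quad(|\tau|\leq t),\qquad
\sum_{\tau\neq0}|\rho_\tau|^j\lesssim\frac{t}{\sqrt j}+2^{-j}\sum_\tau\rho_\tau^2\quad(j\geq2).
\end{align}

\subsection{Correlations are summable}

We first show that $\rho_\tau\to0$, by a cutoff argument like those used for stable solutions of elliptic equations \cite{farina}. In this subsection only, constants may depend on the solution.

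Split $\nu=\nu^s+\nu^a$ into singular and absolutely continuous parts, and put $x_\tau=\nu^s_\tau$. Let $\sigma$ be the singular part of $R$. A convolution with an absolutely continuous factor is absolutely continuous, so
\begin{align}
p_1\nu^s=H\sigma,\qquad\sigma\leq G(\nu^s),\qquad p_1\nu^a\geq H\,[p_\infty+G'(\nu^s)*\nu^a].
\end{align}
In particular, $\nu^a>0$ almost everywhere, so $x_0<1$ and $G'(\nu^s)$ is finite.

Let $\chi$ be the Fej\'er kernel, with $\chi_\tau=(1-|\tau|/j)_+$. Apply Lemma~\ref{lem:schur} with $\psi=\nu^a$, $W=G'(\nu^s)/p_1$, and $\varphi=H\,(\chi*\sigma)$. We have
\[
\varphi_\tau=p_1\chi_\tau x_\tau+e_\tau,\qquad e_\tau=\sum_kH_k(\chi_{\tau-k}-\chi_\tau)\sigma_{\tau-k}.
\]
Since $H$ is smooth, $\|e\|_{\ell^2}=O(j^{-1/2})$, while $\|\chi\|_{\ell^2}=O(j^{1/2})$. The lemma therefore gives
\begin{align}
\sum_\tau\chi_\tau^2x_\tau^2G'(x_\tau)\leq\sum_\tau\chi_\tau^2x_\tau\sigma_\tau+O(1)\leq\sum_\tau\chi_\tau^2x_\tau G(x_\tau)+O(1).
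\end{align}
The second inequality holds because $\chi*\chi*\nu^s\geq0$ and $\sigma\leq G(\nu^s)$. Now $x^2G'(x)-xG(x)\geq2p_3x^4$, so letting $j\to\infty$ gives $\sum x_\tau^4<\infty$. With the Riemann-Lebesgue lemma for $\nu^a$, we obtain $\rho_\tau\to0$.

As $|R_\tau|\leq|\rho_\tau|^3$, we can now write $R_\tau$ as a finitely supported sequence plus $\epsilon_\tau\rho_\tau$, where $\sup|\epsilon_\tau|\sum|H_k|<p_1$. With these held fixed, the equation $p_1\rho_\tau=\sum_kH_kR_{\tau-k}$ is a contraction for $\rho$ in both $\ell^\infty$ and $\ell^1$. Hence $\rho\in\ell^1$, and $S$, $\nu$, and $R$ are continuous functions.

\subsection{The rate of decay}

We approximate $H$ by Chebyshev polynomials, as is done for inverses of band matrices \cite{dms}. Let $q$ be the Chebyshev polynomial of degree $j$, rescaled to $[-(1-\delta),1-\delta]$ and normalized by $q(1)=1$. On that interval $|q|\leq2e^{-j\sqrt\delta}$. The function $P=H[1-q(g)^2]$ is a polynomial in $g$ of degree $2j$. For each $\epsilon\in(0,1)$ we thus have an even trigonometric polynomial $P$ with
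\begin{align}
(1-\epsilon)H\leq P\leq H,\qquad\deg P\lesssim w^{-1}\log(2/\epsilon).
\end{align}

Call $(t,\lambda)$, with $0<\lambda<1$, \emph{admissible} if some even trigonometric polynomial $\psi$ of degree at most $t$ satisfies $(1-\lambda)\nu\leq\psi\leq\nu$. This implies $|\rho_\tau|\leq\lambda$ for $|\tau|>t$.

Given such a $\psi$, the coefficients of $R-G(\nu-\psi)$ vanish for $|\tau|>t$, and this function lies between $(1-\lambda^3)R$ and $R$. Multiplying it by $P/p_1$ shows that
\begin{align}\label{step}
\big(t+\deg P,\ 1-(1-\epsilon)(1-\lambda^3)\big)\quad\text{is admissible.}
\end{align}

Let $M=\max R/\min R$. Start with $\epsilon=1/8$ and $\psi=P\min R/p_1$, for which $1-\lambda=7/(8M)$. While $\lambda\geq1/2$, the step \eqref{step} with $\epsilon=1/8$ multiplies $1-\lambda$ by at least $3/2$. We thus reach $\lambda\leq1/2$ at degree $O(w^{-1}\log2M)$. From $\lambda=2^{-2^j}$, the choice $\epsilon=\lambda^2/2$ reaches $\lambda^2$ at an additional degree $O(2^j/w)$. This proves the decay bound of Proposition~\ref{prop:decay} with $T$ replaced by $T'=Cw^{-1}\log2M$.

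It remains to bound $M$. We now know that $\max R\leq\sum|\rho_\tau|\lesssim T'$. By \eqref{angle}, Lemma~\ref{lem:floor} applies with $j=\lceil CT'^2\rceil$, so $\min R\gtrsim1/T'$. Hence $T'\lesssim w^{-1}\log(CT'^2)$, which implies $T'\lesssim w^{-1}\log(2/w)$. \qed

\section{Bounding the gap}\label{app:gap}

This appendix proves Proposition~\ref{prop:gap}. Let $I_s$ be the arc of radius $s$ about a fixed maximizer of $g$. Bernstein's inequality gives $|g''|\leq K^2$, so $1-g\leq2K^2s^2$ on $I_s$ for all $s\geq w$.

\subsection{The mass of a spectral line}

Let $X=\sup_{s\geq w}(Ks)^{-1}\int_{I_s}S$, which is finite. Radii $s\geq1/(2K)$ contribute at most $2$ to this supremum. For $w\leq s\leq1/(2K)$ we have $p_1\nu\geq S/2$ on $I_s$. Since $\nu$ is even and $I_s+I_s-I_s\subset I_{3s}$, \eqref{coeffs} gives
\begin{align}
\Big(\int_{I_s}S\Big)^3\lesssim p_3\Big(\int_{I_s}\nu\Big)^3\leq\int_{I_{3s}}R=\int_{I_{3s}}(1-g)S\lesssim X(Ks)^3 .
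\end{align}
Thus $X^3\leq\max(8,CX)$, so $X\lesssim1$. Taking $s=w$, we conclude that
\begin{align}\label{line}
\int_{I_w}S\lesssim\sqrt\delta,\qquad\int_{I_w}R\lesssim\delta^{3/2},\qquad p_\infty\leq\min R\lesssim K\delta .
\end{align}

\subsection{Non-negative weight correlations}

Let $W=\sum_{n\geq3}p_n\nu^{*(n-1)}$ and $\mathcal{K}\psi=H\,(W*\psi)/p_1$. Then $\nu=p_\infty H/p_1+\mathcal{K}\nu$ and $\mathcal{K}\nu\leq(1-p_\infty/\max R)\nu$. As $\mathcal{K}$ preserves order, $\mathcal{K}^j\nu\to0$ uniformly, and so $\nu=\sum_{j\geq0}\mathcal{K}^j(p_\infty H/p_1)$.

The coefficients of $W$ are non-negative, being sums of even powers of $\rho_\tau$. If $\Gamma$ has non-negative entries, so are the coefficients of $g$ and of $H=\sum_{j\geq1}g^j$. Hence $\rho_\tau\geq0$ and $R_\tau\geq0$, and we may center $I_w$ at zero. The function $(1-|\theta|/w)_+$ also has non-negative coefficients, so
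\[
\int_{I_w}R\geq\int(1-|\theta|/w)_+R\geq\frac{wR_0}{2\pi}.
\]
By \eqref{line}, $w\lesssim\delta^{3/2}$, that is, $\delta\gtrsim1/K$.

\subsection{General weight correlations}

We may assume that $\delta\leq K^{-5/4}$ and that $\delta$ is below a small absolute constant, since otherwise the bound holds. Then $K\delta\leq\delta^{1/5}$, and the time $T$ of Proposition~\ref{prop:decay} satisfies $T\leq\delta^{-2}$ and $wT\lesssim\log(1/\delta)$. Put
\[
D=\frac{b_0}{K\delta}\geq b_0\delta^{-1/5},\qquad B(x)=\{\tau:d_\tau\leq x\},
\]
where $b_0$ is a small absolute constant.

\emph{Step 1: many lags have correlation close to $\pm1$.} We claim that $|B(x)|-1>Dx$ for some $0<x\leq\delta^{1/10}$. If not, among the non-zero lags in $B(\delta^{1/10})$, the $i$th smallest angle is at least $i/D$. For $j=\lceil36D^2\rceil$ this gives
\begin{align}
\sum_{\tau\neq0}|\rho_\tau|^j\leq\sum_{i\geq1}e^{-ji^2/(2D^2)}+CTe^{-(j-1)\delta^{1/5}/2}\leq\frac14+\frac14 .
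\end{align}
Lemma~\ref{lem:floor} then gives $\min R\gtrsim K\delta/b_0$, contradicting \eqref{line} if $b_0$ is small enough.

Fix such an $x$, and let $n$ be any odd integer in the range
\begin{align}\label{range}
\delta^{-1/10}\leq n\leq\delta^{-1/5}.
\end{align}
Put $k=\lfloor n^{-1/2}/x\rfloor\geq1$. By subadditivity, $B(n^{-1/2})$ contains the $k$-fold sumset of $B(x)$. In $\mathbb{Z}$, that sumset has more than $k(|B(x)|-1)$ elements. Also, by \eqref{angle}, every $\tau\in B(n^{-1/2})$ has $|\tau|\leq2T\delta^{1/20}\leq1/w$. Therefore
\begin{align}\label{many}
|B(n^{-1/2})|\geq\frac{D}{2\sqrt n},\qquad B(n^{-1/2})\subset[-1/w,1/w].
\end{align}

\emph{Step 2: high orders of the nonlinearity are present.} In the range \eqref{range} we have $p_n\geq a_n/2$. Otherwise, monotonicity of $p_n/a_n$ would give $p_\infty\geq\frac12\sum_{n'\geq n}a_{n'}\gtrsim\delta^{1/10}$, whereas \eqref{line} gives $p_\infty\lesssim\delta^{1/5}$. By monotonicity again, $p_1\geq1/\pi$.

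\emph{Step 3: the feedback on the line is bounded.} Let $E=I_w\cup(-I_w)$ and $\psi=\nu\mathbf{1}_E$. By \eqref{line}, $\int\psi\lesssim\sqrt\delta$. Put $W=G'(\nu-\psi)$, whose coefficients are non-negative. The binomial expansion gives $R\geq W*\psi$, so $\psi\geq H\,(W*\psi)$ on $E$.

Apply Lemma~\ref{lem:schur} with $\varphi=\mathbf{1}_{I_w}$. We have $|\varphi_\tau|\gtrsim w$ for $|\tau|\leq1/w$, and $\int\varphi^2/H\lesssim\delta w$. Hence
\begin{align}
\sum_{n\geq3}np_n\sum_{|\tau|\leq1/w}(\rho_\tau-\psi_\tau)^{n-1}\lesssim\frac\delta w=K\sqrt\delta .
\end{align}
For $n$ in the range \eqref{range} and $\tau\in B(n^{-1/2})$, we have $|\rho_\tau-\psi_\tau|\geq1-1/(2n)-C\sqrt\delta\geq1-1/n$. By \eqref{many} and Step 2, each such $n$ contributes at least $bD/n$ to the left side. All other terms are non-negative, so $D\log(1/\delta)\lesssim K\sqrt\delta$. This says that
\[
K^2\delta^{3/2}\gtrsim\log(1/\delta)\geq\log K,
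\]
as required. \qed

\section{Attaining the bounds}\label{app:construct}

\subsection{Tuning the mass of the line}\label{app:tuning}

Let $\Gamma=(1-r)\Gamma^0+r\Gamma^1$, where $\Gamma^0$ and $\Gamma^1$ are positive semidefinite with unit diagonal, and have symbols $\gamma^0$ and $\gamma^1$. We prescribe the share of the field variance due to $\Gamma^1$, and let this determine $r$.

\begin{lemma}\label{lem:tune}
For each $\beta$ and $m\in(0,1)$, there are $r\in(0,1)$ and a stationary solution with $r\int\gamma^1S=m\int\gamma S$.
\end{lemma}
\begin{proof}
Let $p_*=\mathbb{E}\sech^2(\beta K\zeta)$. The even probability measures $S\geq p_*$ form a weakly compact convex set, on which $\int\gamma^iS\geq Kp_*$. The constraint thus determines $r$, and then $v$ and $\nu$, continuously from $S$. Since $v\leq\beta^2K^2$, we have $p_\infty\geq p_*$. So $S\mapsto p_\infty+F_v(\nu)$ maps the set continuously into itself, and the Schauder-Tychonoff theorem gives a fixed point.
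\end{proof}

The same argument with $\Gamma$ fixed, using $v\leq\beta^2\max\gamma$, shows that stationary solutions always exist.

Both constructions use the normalized Fej\'er kernel $\Phi$, with $\Phi_k=(K-|k|)_+/K^2$. We take $\theta\in[-\pi,\pi]$. Then $1-\Phi(\theta)\asymp\min(1,K^2\theta^2)$, $\int\Phi=1/K$, and $\Phi\leq2/K^2$ for $|\theta|\geq\pi/2$. Consequently,
\begin{align}\label{fejer}
\int\frac{\Phi}{s+1-\Phi}\lesssim\frac1{K\sqrt s}\qquad(0<s\leq1).
\end{align}
Since $1>\int g=\beta^2p_\infty^2K$ and $\beta\geq K^{-1/3}$, we have $p_\infty\leq K^{-1/6}$. Thus $p_1\geq1/2$ and $p_3\gtrsim1$ for large $K$.

Below, $\epsilon\in(0,1)$ is a small absolute constant. Until it is fixed, the implicit constants do not depend on $\epsilon$, and $K$ is large in terms of $\epsilon$.

\subsection{Proof of Theorem~\ref{thm:pos}(b)}

Apply Lemma~\ref{lem:tune} with $\Gamma^0_{k,k'}=\delta_{k,k'}$, $\Gamma^1_{k,k'}=1$, and $m=\epsilon/\sqrt K$. Then $g=\alpha+\alpha'\Phi$, where $\alpha=(1-m)p_1$ and $\alpha'\int\Phi S=mp_1$.

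For $\tau\neq0$, the number $x=\rho_\tau$ lies in $[0,1)$, as $\nu$ has a density. It satisfies $x\leq(1-m)F(x)+m$. The function $x-(1-m)F(x)-m$ is concave on $[0,1]$ and vanishes at $1$. It is positive at $4m$, because $F(x)\leq2x/3$ on $[0,1/2]$. Hence $\rho_\tau\leq4m$, and
\[
\max R\leq1+\sum_{\tau\neq0}\rho_\tau^3\leq1+16m^2\nu(0)\leq1+\frac{32m^2}{\delta}\max R .
\]
By Proposition~\ref{prop:gap}, $m^2/\delta\lesssim\epsilon^2$. We fix $\epsilon$ so that $R\leq2$.

Now $1-g=\delta+\alpha'(1-\Phi)$ with $\alpha'<1$. So \eqref{fejer} gives $m\lesssim1/(K\sqrt\delta)$, that is, $\delta\lesssim1/K$. Then $\alpha'=1-\delta-\alpha\geq1/3$, and $g(iy)=1$ for some $0<y\lesssim K^{-3/2}$.

If $\xi<1/y$, then $S$ and $R=(1-g)S$ extend analytically to a strip containing $iy$, and $R(iy)=0$. But $R(iy)=\sum R_\tau\cosh(y\tau)\geq R_0>0$. Hence $\xi\geq1/y\gtrsim K^{3/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

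Apply Lemma~\ref{lem:tune} to \eqref{optimal} with $m=\epsilon K/\Xi_K$. The definitions and Proposition~\ref{prop:gap} give
\begin{align}\label{params}
mL^2\log K=\epsilon,\qquad mLK^2=\epsilon\,\Xi_K,\qquad m^2/\delta\lesssim\epsilon^2 .
\end{align}
The loop gain has the form
\begin{align}
g(\theta)=\alpha\phi(\theta)+\alpha'\Phi(\theta-\pi),\qquad0<\alpha,\alpha'<1,\qquad\alpha'\int\Phi(\theta-\pi)S=mp_1 .
\end{align}
Here $\phi=\gamma^0/\gamma^0(0)$ has coefficients proportional to $(1-|k|/K)_+e^{-|k|/L}$, with sum one. They are decreasing and convex for $k\geq0$, so their first and second differences have $\ell^1$ norms $O(L^{-1})$ and $O(L^{-2})$. In particular, $\phi(\theta)\lesssim(L\theta)^{-2}$. With $A=\alpha/p_1\leq2$, we have
\begin{align}\label{bulk}
\Big|\rho_\tau-A\sum_k\phi_kc_{\tau-k}\Big|\leq m,\qquad|c_\tau-F(\rho_\tau)|\leq p_\infty .
\end{align}

\emph{Step 1: moments.} Since $\max\gamma\gtrsim KL$ and $g<1$, we have $p_\infty^2\lesssim1/(\beta^2KL)\leq L^{-2}$. The bound on $\phi$ gives $\int\theta^2\nu\lesssim L^{-2}+m\lesssim L^{-2}$, so $1-\rho_\tau\lesssim\tau^2/L^2$. It follows that $\int\theta^2S\lesssim1-c_1\lesssim1/L$. Using the bound on $\phi$ again,
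\begin{align}\label{moments}
\int\theta^2\nu\lesssim L^{-2},\qquad\int\theta^4\nu\lesssim L^{-3}+m\lesssim m .
\end{align}

\emph{Step 2: low frequencies are far from resonance.} Apply Lemma~\ref{lem:schur} with $\psi=\nu$, $W=p_3\nu^{*2}$, and $\varphi=\mathbf{1}_{[-s/L,s/L]}$, where $s$ is small. As $\rho_\tau\geq1/2$ for $|\tau|\leq bL$, the left side is $\gtrsim s^2/L$. If $\alpha\geq1-s^2$, then $1-g\lesssim s^2$ on the support of $\varphi$, and the right side is $\lesssim s^3/L$. This is impossible for small $s$, so $\alpha\leq1-2b_1$ for an absolute $b_1>0$.

Fix $\eta\in(0,1/2]$ with $2\eta^2\leq b_1$. Then
\begin{align}\label{contract}
AF_v(x)\leq\alpha x+2x^3\leq(1-b_1)x\qquad(0\leq x\leq\eta).
\end{align}

\emph{Step 3: large correlations end at lag $O(L)$.} Let $t$ be the largest lag with $|\rho_t|\geq\eta$. We claim that $t\lesssim L$. Otherwise $t/L\to\infty$ along some sequence of solutions with $K\to\infty$, in which $\epsilon$ and $\beta$ may vary.

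The convolution in \eqref{bulk} is $O(1/L)$-Lipschitz in $\tau$. Along a subsequence, $A$ therefore converges, and $\rho_{\lfloor Lx\rfloor}\to u_0(x)$ and $\rho_{t+\lfloor Lx\rfloor}\to u_1(x)$ locally uniformly. Both limits take values in $[-1,1]$ and solve $u=\frac A2e^{-|\cdot|}*F(u)$. As in Ref.~\cite{scs}, this is motion in a potential:
\begin{align}
u''=-V'(u),\qquad V(u)=A\int_0^uF(z)\,dz-\frac{u^2}2 .
\end{align}
The potential is even. The ratio $V'(u)/u$ is non-decreasing on $(0,1]$ and negative near zero.

Changing the sign of $u_1$ if necessary, $u_1(0)=\eta$, and $|u_1|\leq\eta$ on $[0,\infty)$. There $(u_1^2)''\geq2b_1u_1^2$ by \eqref{contract}. So $u_1^2$ decreases to zero, and the conserved energy $(u_1')^2/2+V(u_1)$ is zero. There are two cases.
\begin{itemize}
\item If $V(1)\leq0$, then $V<0$ on $(0,1)$. Followed backwards, $u_1$ reaches $0.9$ at some finite point $-x_0$. For $\tau=t+\lfloor-Lx_0\rfloor$, subadditivity of angles gives $|\rho_{2\tau}|\geq2\rho_\tau^2-1\to0.62>\eta$. Hence $2\tau\leq t$, contradicting $t/L\to\infty$.
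\item If $V(1)>0$, then $V'(1)>0$ and $V<V(1)$ on $(-1,1)$. The solution $u_0$ has its maximum $u_0(0)=1$, so it starts there from rest and reaches $-1$ at some finite $x_0>0$. Then $d_{\lfloor Lx_0\rfloor}\to0$. By subadditivity $|u_1|$ has period $x_0$, contradicting its decay.
\end{itemize}
This proves the claim.

By \eqref{bulk} and \eqref{contract},
\[
|\rho_\tau|\leq m+\sum_k\phi_k\big[(1-b_1)|\rho_{\tau-k}|+2\cdot\mathbf{1}\{|\tau-k|\leq t\}\big].
\]
Choose an absolute $a>0$ with $(1-b_1)\sum_k\phi_ke^{a|k|/L}\leq1-b_1/2$. Iterating the last inequality gives
\begin{align}\label{envelope}
|\rho_\tau|\lesssim e^{-a|\tau|/L}+m .
\end{align}

\emph{Step 4: the residual near $\pi$ is of order $1/L$.} Put $Y=\sum\rho_\tau^2=\int\nu^2$ and $R_*=\max_{|\theta|\geq\pi/2}R$. The two propositions give $Y\lesssim K^2$. By Step 3 and \eqref{angle}, Lemma~\ref{lem:floor} applies with $j=\lceil CL^2\rceil$. Hence $R\gtrsim1/L$ everywhere.

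For the upper bound, view $\nu^{*n}$ as the density of a sum of $n\geq3$ independent frequencies. Divide these into three non-empty groups, each of size at most $n/2$. If the total is $\theta$ with $|\theta|\geq\pi/2$, some group has a sum of modulus at least $\pi/6$. By \eqref{moments} and Markov's inequality for the fourth moment, this has probability $\lesssim\min(1,n^2L^{-4}+nm)$. The sum of the other $j\geq\max(2,n/2)$ frequencies has density at most $\sum|\rho_\tau|^j$. Using \eqref{angle},
\begin{align}
R_*&\lesssim p_\infty+\sum_{n\geq3}n^{-3/2}\min\Big(1,\frac{n^2}{L^4}+nm\Big)\Big(1+\frac L{\sqrt n}+2^{-n/2}Y\Big)\nonumber\\
&\lesssim\frac1L+mL\log L+mY\lesssim\frac1L+mY,
\end{align}
where we split the sum at $n=L^2$.

To bound $Y$, note that on $|\theta|\leq\pi/2$ we have $g\leq1-b_1$, so $\nu\lesssim R$. By \eqref{envelope}, $\int R^2\leq\sum\rho_\tau^6\lesssim L+m^4Y$. On the rest of the circle, $\nu\lesssim R_*/\delta$, and $\nu$ has mass $O(m)$ by \eqref{moments}. Thus $Y\lesssim L+mR_*/\delta$. Combining the two bounds with \eqref{params}, for small $\epsilon$ we get
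\begin{align}\label{residual}
\min R\asymp R_*\asymp1/L,\qquad mY\lesssim\epsilon/L .
\end{align}

\emph{Step 5: the gap is small.} The tuning condition gives
\begin{align}\label{mass}
mp_1\leq\frac2{K^2}+R_*\int_{|\theta|\leq\pi/2}\frac{\Phi(\theta)}{1-g(\pi+\theta)} .
\end{align}
If $\alpha'\leq1/2$, the denominator is at least $1/3$. Then $m\lesssim1/(LK)$, contradicting \eqref{params}. So $\alpha'>1/2$.

For $|\theta|\leq\pi/2$ we have $|\phi(\pi+\theta)-\phi(\pi)|\lesssim\min(L^{-2},L^2\theta^2)$, which is uniformly negligible compared with $1-\Phi(\theta)$. Hence $g(\pi)-g(\pi+\theta)\gtrsim1-\Phi(\theta)$ there. Now \eqref{fejer} and \eqref{mass} give $\sqrt{1-g(\pi)}\lesssim1/(mLK)\to0$. So $\pi$ maximizes $g$, and
\begin{align}\label{width}
1/w\gtrsim mLK^2=\epsilon\,\Xi_K .
\end{align}

\emph{Step 6: the resonance is a pole of $S$.} Let $Q(y)=\alpha'\sum_k\Phi_k(\cosh ky-1)$. For $0<y\leq1/K$ we have $Q(y)\asymp K^2y^2$, while the same sum for $\phi$ is $O(L^2y^2)$. Thus $g(\pi+iy)=1$ for some $y\asymp w$, with $Q(y)=(1+o(1))\delta$. Since $Q(y/2)\leq Q(y)/4$, we have $\operatorname{Re}g(\theta+iy/2)\leq g(\theta)+\delta/2$ for real $\theta$. Also $|g(\theta+iy/2)|\lesssim1$, so
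\begin{align}\label{shift}
|H(\theta+iy/2)|\lesssim\frac1{1-g(\theta)} .
\end{align}

Suppose that $\xi<1/y$. Then $S$, $\nu$, and $R$ extend analytically to a strip containing $\pi+iy$, and $R(\pi+iy)=0$. Moreover, $\tilde Y=\sum\rho_\tau^2e^{y|\tau|}$ is finite.

Write $R=R^{\rm in}+R^{\rm out}$, where $R^{\rm in}$ keeps the coefficients with $e^{-a|\tau|/L}\geq m$. By \eqref{envelope},
\[
|R^{\rm in}_\tau|\lesssim e^{-a|\tau|/L},\qquad|R^{\rm out}_\tau|\lesssim\min(m^2|\rho_\tau|,\,m\rho_\tau^2).
\]
Shifting a real argument by $iy/2$ or $iy$ changes $R^{\rm in}$ by $O(yL^2)$, which is $o(1/L)$ by \eqref{width}. Let $\Delta(\theta)=R^{\rm out}(\theta+iy/2)-R^{\rm out}(\theta)$. Then $\int|\Delta|^2\lesssim m^4\tilde Y$, and \eqref{residual} gives $|R(\theta+iy/2)|\leq2R(\theta)+|\Delta(\theta)|$. By Parseval's identity, \eqref{spectral}, and \eqref{shift},
\begin{align}
\tilde Y\leq2\int|\nu(\theta+iy/2)|^2\lesssim\int S^2+\frac{m^4}{\delta^2}\tilde Y\lesssim Y+\epsilon^4\tilde Y .
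\end{align}
For small $\epsilon$ this gives $\tilde Y\lesssim Y$, and therefore
\[
|R(\pi+iy)-R(\pi)|\lesssim o(1/L)+m\tilde Y\lesssim\epsilon/L .
\]
But $R(\pi)\gtrsim1/L$. Fixing $\epsilon$ small enough, we get $R(\pi+iy)\neq0$, a contradiction. Hence $\xi\geq1/y\gtrsim\Xi_K$.

\emph{Step 7: long lags dominate.} On $I_w$ we have $S\gtrsim1/(L\delta)$, so by \eqref{width},
\[
\sum_\tau c_\tau^2\gtrsim\frac{w}{L^2\delta^2}=\frac1{L^2K^4w^3}\gtrsim L\log K .
\]
By \eqref{envelope}, the lags $|\tau|<b\,\Xi_K$ contribute at most $C(L+bm^2\Xi_K)\leq C(L+bL\log K)$. For small $b$ and large $K$, this is less than half of the total. \qed

\end{document}
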